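# Network Learning with Local Minima of Semi-relaxed Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Block models fitted by least squares, or by its semi-relaxed Gromov–Wasserstein relaxation, estimate smooth graphons at the minimax rate. This guarantee concerns a global minimiser, whereas algorithms return local minima. We determine what local minima estimate. Call a partition stable if its loss cannot be lowered by cutting one block along its principal direction and merging two blocks. For every graphon, the limits of asymptotically stable fits are exactly its equitable quotients. Spurious limits are therefore absent if and only if colour refinement identifies the graphon. We then prove that, for each $\alpha\in(0,1]$ and an open dense set of $\alpha$-smooth graphons, *every* stable partition into at most $\lceil n^{1/(\alpha+1)}\rceil$ blocks has error at most $n^{-2\alpha/(\alpha+1)+o(1)}$, which is the minimax exponent. Stable partitions can be reached in polynomial time from any initialisation. With one additional move, the descent is consistent for every graphon.

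## 1 Introduction

A standard way to summarise a large network is to group its nodes into blocks and record the edge densities between blocks. As the number of blocks grows, this becomes a nonparametric estimator of the graphon that generated the network [20]. The best partition in the least-squares sense has squared error $n^{-2\alpha/(\alpha+1)}+n^{-1}\log n$ on $\alpha$-Hölder graphons, and this rate is minimax [11]. No efficient way to find that partition is known.

Dufour, Naepels and Santoro [9] replace partitions by couplings, which gives a semi-relaxed Gromov–Wasserstein (srGW) barycenter problem [26]. They show that a rounded global minimiser keeps the minimax rate, and they observe this rate in experiments with a descent method. Whether descent reaches a global minimiser is left open.

For estimation, it matters only whether the point at which descent stops is accurate. Stationarity does not ensure this, since a product coupling is stationary and fits a constant. There is also evidence that no polynomial-time estimator is minimax uniformly over a Hölder class when $\alpha>1/2$ [17]. We therefore ask for which graphons the local minima are as good as the global one.

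**Contributions.** We study local minima under the split–merge moves commonly used to fit mixtures and block models.

1. We identify the limits of approximate local minima for an arbitrary graphon. They are its equitable quotients, and every such quotient occurs (Theorem 3.3).
2. We prove a gap theorem for a large class of graphons. The error of a local minimum is either bounded below by a constant or has the minimax exponent (Theorem 3.5). The class contains all block models, all finite-rank graphons, and rough geometric kernels.
3. We show that the first alternative does not occur on an open dense set of graphons of any smoothness $\alpha\in(0,1]$ (Theorem 3.7).
4. We give a polynomial-time descent that is consistent for every graphon from every initialisation. It attains the minimax exponent on the whole class of the gap theorem (Theorem 3.8).

**Related Work.** Singular value thresholding has error $n^{-2\alpha/(2\alpha+1)}$ on Hölder graphons [7, 27]. Tractable estimators with the minimax rate are known under specific structure, such as strictly monotone degrees [6], a recoverable latent ordering [14], or an identifiable block model [12]. Variational EM is closely related to entropic srGW [23]. Its guarantees for general block models rely on a good initialisation [16, 28], and its objective has uninformative critical points [18]. Benign landscapes are known for low-rank relaxations with two communities [3], while modularity has an overlap gap property [4]. These landscape results concern block models. We know of none giving nonparametric rates for all local minima.

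The moves we use are classical. Split–merge steps appear in [22, 25], and principal-direction splits in [5]. Swap arguments for $k$-means are developed in [15], and splitting in low intrinsic dimension in [8]. In those analyses of $k$-means and splitting, the data points are fixed. Here the features of a node depend on the partition being optimised. Equitable partitions underlie fractional isomorphism and colour refinement [24], which Grebík and Rocha extended to graphons [13].

**Structure of the paper.** Section 2 fixes the model and Section 3 states the results. Section 4 applies them to the benchmark models of [9]. Appendix A lists the standard tools used, and Appendix B contains the proofs.

## 2 Setting and background

Let $W:[0,1]^2\to[0,1]$ be a symmetric Borel function. Draw $\xi_1,\dots,\xi_n$ independently and uniformly, and set $\Theta_{ij}=W(\xi_i,\xi_j)$. We observe a symmetric matrix $E$ with zero diagonal. Given $\xi$, its entries above the diagonal are independent $\mathrm{Bernoulli}(\Theta_{ij})$ variables. Put $N=E-\Theta$, and write $E_i,\theta_i,N_i$ for the rows.

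Vectors carry the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. Matrices act as kernels, so that $(Mu)_i=n^{-1}\sum_jM_{ij}u_j$, with Hilbert–Schmidt norm $\|M\|^2=n^{-2}\sum_{ij}M_{ij}^2$. To compare them with $W$, we sort the nodes by $\xi$ and regard vectors and matrices as step functions. We also write $W$ for the integral operator, and set
$$W_x=W(x,\cdot),\qquad d(x,y)=\|W_x-W_y\|_{L^2},\qquad d_{ij}=d(\xi_i,\xi_j).$$

**The srGW objective.** Let $\pi\in\mathbb R_+^{n\times k}$ have row sums $1/n$, where $2\le k\le n$. Let $\nu_a$ be its column sums and $f_a=n\pi_{\cdot a}$. Then
$$\mathcal L(\pi)=\min_B\sum_{i,j,a,b}(E_{ij}-B_{ab})^2\pi_{ia}\pi_{jb}=\|E\|^2-\operatorname{tr}(PEPE),\qquad P=\sum_{a:\nu_a>0}\frac{f_a\otimes f_a}{\nu_a}.$$
A deterministic coupling is a partition $z$. In that case $P$ is the orthogonal projection that averages over blocks, and the fitted model and its error are
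$$\widehat W_z=PEP,\qquad \operatorname{err}(z)=\|\widehat W_z-\Theta\|^2.$$

For a block $a$, a bar denotes the average over $a$. The symbols $\mathbb P_a,\mathbb E_a$ refer to independent uniform nodes $I,J\in a$. We write
$$r=\frac{k^2}{n^2}+\frac{\log k}{n}.$$
Constants $c,C$ may depend on $W$ and $\alpha$. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 Main results

### 3.1 From stationary couplings to stable partitions

At a product coupling the optimal $B$ is constant, so the Frank–Wolfe gap vanishes. Rounding then gives a single block. The rates of [9] therefore do not extend to all stationary couplings, contrary to Remark 3.4 there. Second-order information is needed.

Fix a partition and call $y_i=PE_i$ the *profile* of node $i$. It lists the edge densities from $i$ to the current blocks. Let $\psi$ have mean zero and be supported on a block $a$. Replacing $a$ by the two soft blocks $(\mathbf 1_a\pm t\psi)/2$ lowers $\mathcal L$ by
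$$2t^2\|PE\psi\|^2/\nu_a+t^4\langle\psi,E\psi\rangle^2/\nu_a^2.$$
The direction of most negative curvature is thus $\psi_i=\langle y_i-\bar y_a,v_a\rangle$, where $v_a$ is a top unit eigenvector of $\operatorname{Cov}_a(y_I)$. If there are several, fix any one. A *principal split* cuts $a$ in two by thresholding $\langle y_i,v_a\rangle$.

**Definition 3.1 (Stability).** A *split–merge move* is a principal split, followed by a merge of any two blocks if there are now $k+1$. A partition with at most $k$ blocks is *$\eta$-stable* if no such move lowers $\mathcal L$ by more than $\eta/k$. It is *fully $\eta$-stable* if this remains true when a block may be cut in two arbitrarily.

Stability can be checked with $k$ eigenvector computations and $O(nk^2)$ evaluations of the loss.

### 3.2 Stable partitions are nearly equitable

**Definition 3.2 (Equitable quotients).** A sub-$\sigma$-algebra $\mathcal C$ of the Borel sets is *equitable* if $W$ maps $L^2(\mathcal C)$ into itself. Its *quotient* is $W_{\mathcal C}=\mathbb E[W\mid\mathcal C\otimes\mathcal C]$. The graphon is *rigid* if all its equitable quotients equal $W$.

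The smallest equitable $\sigma$-algebra is produced by colour refinement [13]. One groups nodes by degree, then by their degrees into the resulting groups, and so on. Rigidity says that this process recovers $W$.

**Theorem 3.3 (Landscape).** *Let $W$ be any graphon, and let $k\to\infty$ with $k=o(n)$.*

*(i) For every sequence $\eta_n\to0$,*
$$\sup_{z\ \eta_n\text{-stable}}\ \inf_{\mathcal C\text{ equitable}}\|\widehat W_z-W_{\mathcal C}\|\longrightarrow0\quad\text{in probability.}$$

*(ii) For every equitable $\mathcal C$, there are $\eta_n\to0$ and random partitions $z_n$, fully $\eta_n$-stable with high probability, such that $\|\widehat W_{z_n}-W_{\mathcal C}\|\to0$ in probability.*

*In particular, all asymptotically stable fits are consistent if and only if $W$ is rigid.*

### 3.3 Network learning with local minima

To obtain rates, a partition must reveal enough about the rows to be improved further. Define its *resolution* by
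$$\operatorname{res}(z)^2=\sup_{t>0}\ t^2\sum_a\nu_a\,\mathbb P_a(d_{IJ}\ge t).$$
This is the weak $L^2$ size of the distance between two nodes in the same block.

**Definition 3.4.** A graphon is *resolvable* if, after discarding a null set, there are $A,q>0$ and $\kappa\in(0,1]$ such that:

- **(R1)** For $0<v\le u$, every set of $d$-diameter at most $u$ is covered by $A(u/v)^q$ sets of diameter at most $v$.
- **(R2)** With high probability, every partition with $\operatorname{res}(z)\le\kappa$ satisfies
$$\|P(\theta_i-\theta_j)\|\ge\kappa\,d_{ij}\qquad\text{whenever}\quad d_{ij}\ge\max\Big\{\operatorname{res}(z),\,A\sqrt{\log n/n}\Big\}.$$

Smoothness enters only through the following condition:
$$[0,1]\text{ is covered by }Cv^{-1/\alpha}\text{ sets of }d\text{-diameter at most }v,\quad\text{for all }v\in(0,1].\tag{1}$$
It holds for $\alpha$-Hölder graphons with $\alpha\le1$. For block models it holds with every $\alpha>0$.

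**Theorem 3.5 (Gap).** *Let $W$ be resolvable and satisfy (1). There are $c,C>0$ and $\beta\in(0,1)$ such that, with high probability, every $\eta$-stable partition satisfies either $\operatorname{err}(z)\ge c$ or*
$$\operatorname{err}(z)\le C\gamma\log n\,\Big(e^{C\gamma^\beta}k^{-2\alpha}+\frac{k^2}{n^2}+\frac{\log n}{n}+\eta\Big),\tag{2}$$
*where $\gamma=1+\log n$. For fully $\eta$-stable partitions one may take $\gamma=1$.*

Since $\beta<1$, the factor $e^{C\gamma^\beta}$ is $n^{o(1)}$. The next statement gives two families of resolvable graphons.

**Proposition 3.6.** *The graphon $W$ is resolvable in each of the following cases.*

*(a) There are a finite-rank orthogonal projection $\Pi$ and a constant $L$ such that $d(x,y)\le L\|\Pi(W_x-W_y)\|$ for all $x,y$ outside a null set.*

*(b) $W(x,y)=f(x-y)+g(x,y)$ on the circle $\mathbb R/\mathbb Z$, with $\alpha\in(1/3,1)$. Here $f$ is even and $\alpha$-Hölder, with $\|f(\cdot+h)-f\|_{L^2}\ge c|h|^\alpha$ for $|h|\le1/2$. The kernel $g$ is any symmetric kernel whose $\alpha$-Hölder constant is at most some $b_0(f)>0$.*

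The Weierstrass series $\sum_{j\ge0}2^{-j\alpha}\cos(2\pi2^jx)$, rescaled to take values in $(0,1)$, is an admissible $f$. For $g=0$, family (b) lies outside family (a), because its normalised row differences tend weakly to zero as $|x-y|\to0$. Theorem 3.5 thus also covers graphons whose row distances are not captured by any fixed number of spectral coordinates.

Let $\mathcal H^\alpha$ be the set of $\alpha$-Hölder graphons with the Hölder norm when $\alpha<1$. Let $\mathcal H^1$ be the set of $C^1$ graphons with the $C^1$ norm.

**Theorem 3.7 (Generic optimality of local minima).** *Let $\alpha\in(0,1]$ and $k=\lceil n^{1/(\alpha+1)}\rceil$. There is an open dense set $\mathcal G\subset\mathcal H^\alpha$ of rigid, resolvable graphons. For each $W\in\mathcal G$, with high probability,*
$$\sup_{z\ r\text{-stable}}\operatorname{err}(z)\le n^{-\frac{2\alpha}{\alpha+1}+o(1)},\qquad\sup_{z\text{ fully }r\text{-stable}}\operatorname{err}(z)\le C\log n\,\Big(n^{-\frac{2\alpha}{\alpha+1}}+\frac{\log n}{n}\Big).$$

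**Comparison with prior work.** The exponent in Theorem 3.7 is the one proved for global minimisers in [9, 11]. It improves by a power of $n$ on the guarantee for singular value thresholding, for instance from $n^{-2/3}$ to $n^{-1+o(1)}$ at $\alpha=1$. There is no conflict with the low-degree lower bound of [17]. That bound concerns the worst case over the class, while our constants depend on $W$.

### 3.4 Split–merge descent algorithm

For a non-rigid graphon we need a way to leave equitable quotients. We use an *escape move*, which adapts the refinement step of Frieze and Kannan [10]. Take an eigenvector of $E-PEP$ whose eigenvalue has the largest modulus, and cut its range at two thresholds. Intersect the three resulting sets of nodes with all blocks. Then perform the cheapest merge repeatedly until at most $k$ blocks remain.

> **Algorithm 1 (Split–merge descent).**
> 1. Start from any partition with at most $k$ blocks.
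> 2. While some split–merge move or escape move lowers $\mathcal L$ by more than $n^{-2}$, perform one.
> 3. Return the partition $\hat z$ and the fit $\widehat W_{\hat z}$.

The solver of [9], followed by rounding, may be inserted between moves whenever it lowers the loss.

**Theorem 3.8.** *Algorithm 1 stops after at most $n^2$ moves, each requiring polynomially many arithmetic operations and eigenvector computations. Let $k\to\infty$ with $k=o(n)$. The following hold uniformly over initialisations and choices of moves.*

*(i) For every graphon, $\operatorname{err}(\hat z)\to0$ in probability.*

*(ii) If $W$ is resolvable and satisfies (1), then with high probability $\hat z$ satisfies (2) with $\gamma=1+\log n$ and $\eta=0$.*

*If $W$ is rigid, both conclusions hold without escape moves.*

## 4 Examples

Proposition 3.6(a) covers every finite-rank graphon, by taking $\Pi$ to project onto its range. It also applies when $x\mapsto W_x$ is a $C^1$ embedding into $L^2$, because the normalised row differences then form a relatively compact set.

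These two cases contain nine of the ten benchmarks in [9].

| Model | Rigid? | Resolvable because |
|---|---|---|
| $uv$ and $(u+v)/2$ | yes, injective degree | finite rank |
| Block models S3, S4 | yes, distinct degrees | finite rank |
| Block models S1, S2 | no, constant degree | finite rank |
| $\frac12+\frac12\sin(2\pi u)\sin(2\pi v)$ | no, constant degree | finite rank |
| $\lvert u-v\rvert$ and $1-\lvert u-v\rvert$ | no, reflection symmetry | $C^1$ embedding |

On all nine, Algorithm 1 with $k=\lceil\sqrt n\rceil$ has error at most $n^{-1+o(1)}$ from any start. For any fixed block model, taking $\alpha=2$ in (2) gives $O(\log^3n/n)$. The tenth benchmark, $\exp(-\max(u,v)^{3/4})$, has a strictly decreasing degree. It is rigid, so its stable fits are consistent, but we claim no rate for it.

## 5 Discussion

For a generic smooth graphon, global optimisation of the srGW loss is unnecessary to obtain the minimax exponent. Any split–merge local minimum attains it. For an arbitrary graphon, equitable quotients are the only obstruction to consistency.

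The results have several limits. They concern dense graphs and use moves beyond the alternating updates of [9]. The polynomial-time rate loses a factor $n^{o(1)}$. The compactness argument behind Theorem 3.3 gives no explicit sample size. Finally, the spurious points in Theorem 3.3(ii) are stable up to a vanishing tolerance, and we do not claim that they are exact local minima.

## Appendix A. Background

Besides the inequalities of Hoeffding and Bernstein, we use the following facts. The first three are in [21] and the last is in [1].

**Convex concentration (Talagrand).** A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$.

**Volumetric bound.** The unit ball of $\mathbb R^\ell$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^\ell$.

**Maurey's lemma.** In a Hilbert space, any convex combination of vectors of norm at most $v$ is within $v/\sqrt m$ of an average of $m$ of them, with repetitions allowed.

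**Lovász local lemma.** Suppose each event in a finite family has probability at most $p$ and is mutually independent of all but $D$ others. If $ep(D+1)\le1$, then with positive probability none occurs.

## Appendix B. Proofs

### B.1 Noise and elementary moves

For a block $a$, put
$$\lambda_a=\|\operatorname{Cov}_a(y_I)\|_{\rm op},\qquad\omega_a=\sup_{\|v\|=1}\mathbb E_a\langle PN_I,v\rangle^2.$$

**Lemma B.1.** *We have $\|\Theta-W\|\to0$ in probability. With high probability,*
$$\max_{i,j}\big|\|\theta_i-\theta_j\|-d_{ij}\big|\le C\sqrt{\log n/n},\qquad\|N\|_{\rm op}^2\le C/n,$$
*and every partition with at most $3k$ blocks satisfies*
$$\sum_a\nu_a\|P\bar N_a\|^2=\|PNP\|^2\le Cr,\qquad\sum_a\nu_a\omega_a\le Cr.\tag{3}$$

*Proof.* The first claim holds for continuous $W$ by the Glivenko–Cantelli theorem. It extends by approximation, since the matrices sampled from two graphons satisfy $\mathbb E\|\Theta-\Theta'\|^2\le\|W-W'\|^2+1/n$.

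Given $\xi_i,\xi_j$, the variables $(\Theta_{il}-\Theta_{jl})^2$ for $l\ne i,j$ are independent and lie in $[0,1]$. Their mean is $d_{ij}^2$ and their variance is at most $d_{ij}^2$. Bernstein's inequality and a union bound give
$$\big|\|\theta_i-\theta_j\|^2-d_{ij}^2\big|\le C\big(d_{ij}\sqrt{\log n/n}+\log n/n\big),$$
which implies the second claim.

Now condition on $\xi$ and fix a partition. The square roots of both sums in (3) are seminorms of $N$ bounded by $\|N\|$. The diagonal of $N$ contributes at most $n^{-1/2}$ to each, so we may discard it.

For unit vectors $u,v$, the variable $\langle u,Nv\rangle$ is then centred and sub-Gaussian with variance proxy $C/n^2$. Hence $\mathbb E\|PNP\|^2\le Ck^2/n^2$. Moreover, $\nu_a\omega_a$ is the supremum of $\langle u,Nv\rangle^2$ over unit $u$ supported on $a$ and unit $v$ in the range of $P$. Taking $1/4$-nets gives $\mathbb E\,\nu_a\omega_a\le C(|a|+k)/n^2$. These bounds sum to $C(n+k^2)/n^2$.

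Convex concentration and a union bound over at most $(3k)^n$ partitions prove (3). The same net argument on $\mathbb R^n$ bounds $\|N\|_{\rm op}$. ∎

We work on these events from now on. Since $\operatorname{err}(z)=\|\Theta-P\Theta P\|^2+\|PNP\|^2$, we have
$$\|(1-P)\Theta\|^2\le\operatorname{err}(z)\le2\|(1-P)\Theta\|^2+Cr,\qquad\|(1-P)\Theta\|^2=\tfrac12\sum_a\nu_a\mathbb E_a\|\theta_I-\theta_J\|^2.\tag{4}$$

Let $\tau$ be the largest decrease in $\mathcal L$ from a principal split, before any merge, with $\tau=0$ if there is none. For fully stable partitions, take the maximum over all splits.

**Lemma B.2.** *(i) Merging blocks $a,b$ raises the loss by at most $2\min(\nu_a,\nu_b)\|P(\bar E_a-\bar E_b)\|^2$, where $P$ is the projection before the merge.*

*(ii) Any split of $a$ lowers the loss by at most $2\nu_a\operatorname{tr}\operatorname{Cov}_a(y_I)+\nu_a^2$.*

*(iii) We have $\sum_a\nu_a\lambda_a\le4\sqrt{k\tau}$. With $\gamma$ as in Theorem 3.5, every unit vector $v$ satisfies*
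$$\mathbb P_a\big(|\langle y_I-\bar y_a,v\rangle|>t\big)\le\frac{\gamma\tau}{\nu_at^2}\qquad(t>0).$$

*Proof.* Splitting a block into $S,S'$ replaces $P$ by $P'=P+u\otimes u$, where
$$u=\Big(\frac{\nu_S\nu_{S'}}{\nu_S+\nu_{S'}}\Big)^{1/2}\Big(\frac{\mathbf 1_S}{\nu_S}-\frac{\mathbf 1_{S'}}{\nu_{S'}}\Big).$$
The loss drops by
$$2\|PEu\|^2+\langle u,Eu\rangle^2=2\|P'Eu\|^2-\langle u,Eu\rangle^2.$$
The right side, read in reverse as a merge, gives (i). The left side and the Cauchy–Schwarz inequality give (ii).

For (iii), let $X=\langle y_I-\bar y_a,v\rangle$ and $S=\{X>t\}$. If $p=\mathbb P_a(S)>0$, the means of $X$ on $S$ and its complement differ by at least $t/(1-p)$. The split therefore gains at least $2\nu_apt^2$. The same holds for $\{X<-t\}$. So whenever threshold splits along $v$ are allowed,
$$\mathbb P_a(|X|>t)\le\tau/(\nu_at^2).$$
This proves the tail bound in the fully stable case.

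Now take $v=v_a$. The $j$-th largest value of $X^2$ is at most $\tau|a|/(\nu_aj)$, so $\lambda_a\le(1+\log n)\tau/\nu_a$. Chebyshev's inequality gives the tail bound in every direction. Finally, $|X|\le2$ gives $\lambda_a\le2\mathbb E_a|X|\le4\sqrt{\tau/\nu_a}$. Sum over $a$ using $\sum_a\sqrt{\nu_a}\le\sqrt k$. ∎

### B.2 The landscape

**Lemma B.3.** *Let $k\to\infty$ with $k=o(n)$. There is a sequence $\mu_n\to0$ such that, with high probability, every partition with $m\in(k,3k]$ blocks has a merge costing at most $\mu_n/k$.*

*Proof.* Fix $\varepsilon>0$ and an orthogonal projection $\Pi$ of finite rank $\ell$ with $\|(1-\Pi)W\|\le\varepsilon$. With high probability,
$$\|(1-\Pi)\Theta\|\le2\varepsilon.\tag{5}$$
By Jensen's inequality, $\sum_a\nu_a\|(1-\Pi)\bar\theta_a\|^2\le4\varepsilon^2$. Markov's inequality and (3) then give at least $m/4$ blocks with
$$\nu_a\le4/m,\qquad\nu_a\|(1-\Pi)\bar\theta_a\|^2\le16\varepsilon^2/m,\qquad\nu_a\|P\bar N_a\|^2\le Cr/m.$$
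The vectors $\Pi\bar\theta_a$ lie in an $\ell$-dimensional unit ball. For large $k$, two of these blocks have $\|\Pi(\bar\theta_a-\bar\theta_b)\|\le\varepsilon$. By Lemma B.2(i), merging them costs at most $C(\varepsilon^2+r)/m$. Let $\varepsilon\to0$ slowly. ∎

**Lemma B.4.** *Let $P_m$ be conditional expectations on $L^2[0,1]$ with $\|(1-P_m)WP_m\|\to0$. Along a subsequence, $P_mWP_m$ converges in norm to an equitable quotient.*

*Proof.* Pass to a subsequence with $P_m\to Q$ in the weak operator topology. Then $0\preceq Q\preceq1$, and $Q$ preserves positivity and constants. For Hilbert–Schmidt operators $U,V$,
$$\operatorname{tr}(P_mUP_mV)\to\operatorname{tr}(QUQV),\qquad\operatorname{tr}(P_mUV)\to\operatorname{tr}(QUV).$$
This is immediate for finite rank, and follows in general by approximation. Consequently
$$\|(1-Q)^{1/2}WQ^{1/2}\|^2=\lim_m\|(1-P_m)WP_m\|^2=0.$$
Thus $WQ=QWQ$. Taking adjoints gives $WQ=QW$, and then $WQ=WQ^j$ for all $j\ge1$.

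The powers $Q^j$ converge strongly to the projection $Q_\infty$ onto the fixed space of $Q$. If $Qf=f$, then $Q|f|\ge|f|$ and both sides have the same integral, so $Q|f|=|f|$. The fixed space is therefore a closed sublattice containing the constants, and hence equals $L^2(\mathcal C)$ for some $\mathcal C$.

Since $Q_\infty$ commutes with $W$, the $\sigma$-algebra $\mathcal C$ is equitable and $QWQ=WQ_\infty=W_{\mathcal C}$. Finally,
$$\|P_mWP_m-W_{\mathcal C}\|^2\to\operatorname{tr}(QWQW)-2\operatorname{tr}(QWQW_{\mathcal C})+\|W_{\mathcal C}\|^2=0.\qquad∎$$

*Proof of Theorem 3.3(i).* Stability and Lemma B.3, applied after the best split, give $k\tau\le\mu_n+\eta_n$.

Take $\varepsilon,\Pi,\ell$ as in (5). Each $P\theta_i$ lies within $\|(1-\Pi)\theta_i\|$ of the range of $P\Pi$, which has dimension at most $\ell$. Also $\|\operatorname{Cov}_a(P\theta_I)\|_{\rm op}\le2\lambda_a+2\omega_a$. By Lemma B.2(iii) and (3),
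$$\|(1-P)\Theta P\|^2=\sum_a\nu_a\operatorname{tr}\operatorname{Cov}_a(P\theta_I)\le2\ell\big(4\sqrt{\mu_n+\eta_n}+Cr\big)+4\varepsilon^2.$$
As $\varepsilon$ is arbitrary, $\|(1-P)WP\|\to0$ in probability, uniformly over stable partitions. By Lemma B.4, the distance from $PWP$ to the set of equitable quotients tends to zero with $\|(1-P)WP\|$. It remains to use $\|\widehat W_z-PWP\|\le\|PNP\|+\|\Theta-W\|$. ∎

*Proof of Theorem 3.3(ii).* Fix $\varepsilon>0$. Since $L^2$ is separable, there is a finite $\mathcal C$-measurable partition $U_0,\dots,U_\ell$ with two properties. The cell $U_0$ has measure at most $\varepsilon^2$. On every other cell, the rows of $W_{\mathcal C}$ have diameter at most $\varepsilon$.

Let $P_0$ average over these cells. Then $\|W_{\mathcal C}-P_0W_{\mathcal C}P_0\|\le C\varepsilon$, and equitability gives $WP_0=W_{\mathcal C}P_0$.

Within each cell, cut the nodes into blocks in the order of their original indices. Use blocks of size $\lceil8\varepsilon^2n/k\rceil$ in $U_0$ and $\lceil4n/k\rceil$ elsewhere, with at most one smaller block per cell. With high probability there are at most $k/2+\ell+1<k$ blocks.

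Let $m_i=\big((P_0W_{\xi_i})(\xi_j)\big)_{j\le n}$, a vector that is constant on blocks. Condition on all cell memberships and on $\xi_i$. The entries $E_{ij}$ for $j\ne i$ are then independent with means $m_i(j)$, so $\mathbb E\|P(E_i-m_i)\|^2\le Ck/n$. Convex concentration gives, with high probability,
$$\max_i\|y_i-m_i\|^2\le C(k+\log n)/n=o(1).$$

For $i,i'$ in the same cell other than $U_0$, we have $\|m_i-m_{i'}\|\le\varepsilon+o(1)$. Blocks in these cells therefore have $\nu_a\le5/k$ and $\operatorname{tr}\operatorname{Cov}_a(y_I)\le C\varepsilon^2$. Blocks in $U_0$ have $\nu_a\le9\varepsilon^2/k$ and trace at most one. By Lemma B.2(ii), every split gains at most $C\varepsilon^2/k$ for large $n$. The partition is fully $C\varepsilon^2$-stable.

Let $M$ be the block-constant matrix sampled from $P_0W_{\mathcal C}P_0$. The same estimates give $\|EP-M\|\le C\varepsilon$, and hence $\|PEP-M\|\le C\varepsilon$. By Lemma B.1, $\|M-W_{\mathcal C}\|\le C\varepsilon$ with high probability. Let $\varepsilon\to0$ slowly. ∎

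### B.3 The gap theorem

Stability says that splits gain no more than merges cost. We show that the gain of the best split bounds the spread of every block. We then show that blocks of that spread cannot have many well-separated means, so some merge is cheap.

Let $\delta=C_0\sqrt{\log n/n}$, where $C_0\ge A$ is large enough that $|\|\theta_i-\theta_j\|-d_{ij}|\le\delta$ for all $i,j$. The next lemma is a local form of the entropy bound for convex hulls in [2]. It matters that its exponent $2\beta$ is strictly below $2$.

**Lemma B.5.** *Assume (R1) and put $\beta=(q+1)/(q+2)$. Fix a node $o$, a number $s>0$, and $\zeta\in(0,1/2]$ with $\zeta s\ge\delta$. Consider the probability vectors $p$ on the nodes that satisfy*
$$p\{i:d_{io}\ge t\}\le s^2/t^2\qquad\text{for all }t>0.$$
*Their means $\sum_ip_i\theta_i$ are covered by $\exp(C\zeta^{-2\beta})$ balls of radius $C\zeta s$.*

*Proof.* Put $w_i=\max(d_{io},s)$ and $g_i=(\theta_i-\theta_o)/w_i$, so that $\|g_i\|\le2$. Integrating the tail bound gives
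$$\sum_ip_iw_i\le2s,\qquad\sum_{w_i>s/\zeta}p_iw_i\le2\zeta s.$$
Each mean is therefore within $4\zeta s$ of $\theta_o+2s\operatorname{conv}G$, where $G=\{0\}\cup\{g_i:w_i\le s/\zeta\}$.

Let $v\in[\zeta,1]$ and $u\ge s$. By (R1), the nodes with $w_i\in[u,2u)$ are covered by $Cv^{-q}$ sets of $d$-diameter at most $vu$. Within one such set, $\|\theta_i-\theta_j\|\le2vu$ and $|w_i-w_j|\le vu$, so $\|g_i-g_j\|\le4v$. Summing over dyadic $u$, the set $G$ has a $4v$-net $G_v\subset G$ with $|G_v|\le Cv^{-q}\log(1/\zeta)$.

Let $H$ consist of the differences between each point of $G_\zeta$ and a nearest point of $G_v$. Then $\operatorname{conv}G$ lies within $4\zeta$ of $\operatorname{conv}G_v+\operatorname{conv}H$. The first hull has a $\zeta$-net of size $(5/\zeta)^{|G_v|}$ by the volumetric bound. The second has a $4\zeta$-net of size $|G_\zeta|^{\lceil v^2/\zeta^2\rceil}$ by Maurey's lemma.

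With $v=\zeta^{2/(q+2)}$, the logarithm of the product of these sizes is at most $C\zeta^{-2q/(q+2)}\log^2(1/\zeta)\le C\zeta^{-2\beta}$. ∎

*Proof of Theorem 3.5.* We may assume $k\ge8$, since $\operatorname{err}(z)\le1$. Put
$$V=\sum_a\nu_a\mathbb E_ad_{IJ}^2,\qquad t_0=\max\{\operatorname{res}(z),\delta\}.$$
By (4), $\operatorname{res}(z)^2\le V\le4\operatorname{err}(z)+2\delta^2$. Suppose that $\operatorname{err}(z)<\kappa^2/8$. Then (R2) applies for large $n$.

Since $d\le1$, integrating the tail in the definition of the resolution gives $V\le Ct_0^2\log n$. By (4) again,
$$\operatorname{err}(z)\le Ct_0^2\log n+Cr.\tag{6}$$

**Step 1: splits control the spread of a block.** Write $x_i=P\theta_i=y_i-PN_i$. Lemma B.2(iii) and Chebyshev's inequality give, for every unit $v$,
$$\mathbb P_a\big(|\langle x_I-\bar x_a,v\rangle|>t\big)\le\sigma_a^2/t^2,\qquad\sigma_a^2=4\gamma\tau/\nu_a+4\omega_a.\tag{7}$$

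Let $u\ge\max(\kappa t_0/2,4\delta)$, and consider the nodes of $a$ with $u\le\|x_i-\bar x_a\|<2u$. By (R2), they form a set of $d$-diameter at most $\max(t_0,4u/\kappa)=4u/\kappa$. By (R1), it splits into at most $C$ pieces of $d$-diameter at most $u/4$.

Within one piece, the vectors $x_i$ are at most $u/2$ apart. Choose $v$ in the direction of $x_j-\bar x_a$ for one of its nodes $j$. Then $\langle x_i-\bar x_a,v\rangle\ge u/2$ throughout the piece, so by (7) its probability is at most $C\sigma_a^2/u^2$. Summing over pieces and dyadic shells gives
$$\mathbb P_a(\|x_I-\bar x_a\|\ge u)\le C(\sigma_a^2+\delta^2)/u^2\qquad(u\ge\kappa t_0/2).$$
The term $\delta^2$ makes this trivially true when $u<4\delta$.

If $d_{ij}\ge t\ge t_0$, then by (R2) one of $x_i,x_j$ is at distance at least $\kappa t/2$ from $\bar x_a$. Let $j_a\in a$ minimise $\|x_j-\bar x_a\|$. We obtain
$$\mathbb P_a(d_{IJ}\ge t)+\mathbb P_a(d_{Ij_a}\ge t)\le C(\sigma_a^2+\delta^2)/t^2\qquad(t\ge t_0).\tag{8}$$

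If $\operatorname{res}(z)\ge\delta$, the supremum defining it is attained at some $t\ge\operatorname{res}(z)=t_0$. Averaging (8) over blocks and using (3) gives
$$t_0^2\le C(\gamma k\tau+r+\delta^2).\tag{9}$$
This also holds when $\operatorname{res}(z)<\delta$.

**Step 2: stability separates the block means.** Put $\rho^2=k\tau$ and let $C_1$ be a large constant. If $\rho^2\le C_1(r+\delta^2+\eta)$, then (6) and (9) prove (2). Assume the contrary.

Then $z$ has exactly $k$ blocks, and every merge following the best split costs at least $\tau/2$. Let $P'$ be the projection after that split. Call a block *good* if it is not the split block and
$$\nu_a\le8/k,\qquad\nu_a\omega_a\le Cr/k,\qquad\nu_a\|P'\bar N_a\|^2\le Cr/k.$$
By (3) and Markov's inequality, for a suitable $C$ at least $5k/8-1\ge k/2$ blocks are good. For distinct good blocks $a,b$, Lemma B.2(i) gives
$$\tau/2\le6\min(\nu_a,\nu_b)\|\bar\theta_a-\bar\theta_b\|^2+Cr/k.$$
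When $C_1$ is large, it follows that
$$\|\bar\theta_a-\bar\theta_b\|^2\ge\tau/(24\nu_a).\tag{10}$$

**Step 3: counting blocks.** For $j\ge0$, let class $j$ consist of the good blocks with $4\cdot2^{-j}<k\nu_a\le8\cdot2^{-j}$. Set $\rho_j=2^{j/2}\rho$. By (10), the mean of a block in class $j$ is at least $\rho_j/14$ from every other good mean. In particular, $\rho_j\le14$ if the class is nonempty.

For such a block, $\sigma_a^2+\delta^2+t_0^2\le C\gamma\rho_j^2$ by (7) and (9). Hence (8) gives
$$\mathbb P_a(d_{Ij_a}\ge t)\le s_j^2/t^2\quad\text{for all }t>0,\qquad s_j=C\sqrt\gamma\,\rho_j,$$
with $C\ge1$ independent of $C_1$.

By (1), the nodes are covered by $C\rho_j^{-1/\alpha}$ sets of diameter at most $\rho_j$. Pick one node $o$ in each. If $j_a$ lies in the set of $o$, then $\mathbb P_a(d_{Io}\ge t)\le(2s_j)^2/t^2$ for all $t>0$.

Apply Lemma B.5 with $s=2s_j$ and $\zeta=c/\sqrt\gamma$, choosing $c$ so that the covering radius is below $\rho_j/28$. The condition $\zeta s\ge\delta$ holds for large $C_1$. Each covering ball contains at most one mean from class $j$. Summing over classes,
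$$k/2\le Ce^{C\gamma^\beta}\sum_{j\ge0}\rho_j^{-1/\alpha}\le Ce^{C\gamma^\beta}\rho^{-1/\alpha}.$$
Thus $k\tau\le Ce^{C\gamma^\beta}k^{-2\alpha}$. Inserting this in (9) and (6) proves (2). ∎

### B.4 Resolvable graphons

*Proof of Proposition 3.6.* Here $\delta$ denotes a suitable constant multiple of $\sqrt{\log n/n}$. Since $d\le1$, integrating the tail gives
$$V\le\sum_a\nu_a\mathbb E_ad_{IJ}\le2\operatorname{res}(z).\tag{11}$$
Write $\Delta=\theta_i-\theta_j$.

**(a)** The rows are bi-Lipschitz equivalent to a subset of a finite-dimensional space, which gives (R1).

Outside a null set, all rows are orthogonal to $\ker W$. Take an orthonormal basis of the range of $\Pi$, project its vectors onto $(\ker W)^\perp$, and approximate the projections by elements of the range of $W$. This gives
$$\|\Pi(W_x-W_y)\|\le C\|W(W_x-W_y)\|+d(x,y)/(2L).$$
Hence $\|W(W_x-W_y)\|\ge c\,d(x,y)$.

By Hoeffding's inequality, with high probability every entry of $\Theta^2$ is within $C\delta$ of the corresponding sampled entry of the kernel $W^2$. Applying Lemma B.1 to that kernel gives $\|\Theta\Delta\|\ge c\,d_{ij}-C\delta$. Since $\|\Theta\|_{\rm op}\le1$,
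$$\|P\Delta\|\ge\|\Theta P\Delta\|\ge c\,d_{ij}-C\delta-\|\Theta(1-P)\|\,(d_{ij}+\delta).$$
By (4) and (11), $\|\Theta(1-P)\|^2\le2\operatorname{res}(z)+\delta^2$. So (R2) holds for small $\kappa$ and large $A$.

**(b)** For small $b_0$ we have $d(x,y)\asymp|x-y|^\alpha$, which gives (R1). Let $x=\xi_i$, $y=\xi_j$, and $h=|x-y|$, and assume $d_{ij}\ge\operatorname{res}(z)$. Put $H=Mh$ for a large constant $M$ to be chosen. Until it is chosen, the constants below do not depend on $M$.

Suppose first that $H\le1/2$. We construct a test function that varies at scale $H$. Hölder continuity gives $\sum_{|m|>R}|\hat f(m)|^2\le CR^{-2\alpha}$. The lower bound on increments therefore yields
$$cH^{2\alpha}\le4\pi^2H^2\sum_{|m|\le\Lambda/H}m^2|\hat f(m)|^2+C(H/\Lambda)^{2\alpha}.$$
For a large fixed $\Lambda$, the sum is at least $cH^{2\alpha-2}$.

Let $F$ be the convolution of $f$ with a Gaussian of standard deviation $H$, and put $\psi=F(x-\cdot)-F(y-\cdot)$. Then $\|\psi\|_\infty\le ChH^{\alpha-1}$ and $\operatorname{Lip}\psi\le ChH^{\alpha-2}$. For $M\ge2\Lambda$,
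$$\int\big(f(x-w)-f(y-w)\big)\psi(w)\,dw=4\sum_me^{-2\pi^2H^2m^2}|\hat f(m)|^2\sin^2(\pi mh)\ge ch^2H^{2\alpha-2}.$$
Normalise $\psi$ to a function $\varphi$ with $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1/H$. The corresponding integral is at least $c_1M^{\alpha-1}h^\alpha$.

Since $\|W_x-W_y\|_\infty\le Ch^\alpha$, Hoeffding's inequality gives, with high probability and for all such pairs,
$$\langle\Delta,\varphi\rangle\ge\big(c_1M^{\alpha-1}-b_0-o(1)\big)h^\alpha,$$
where $\varphi$ is now evaluated at the sample points.

Because $\alpha>1/3$, we can choose $\chi$ with $1-\alpha<\chi<\min(1,2\alpha)$. From $\operatorname{res}(z)\le Ch^\alpha$ we get
$$\sum_a\nu_a\mathbb P_a(|\xi_I-\xi_J|\ge u)\le\min\{1,C(h/u)^{2\alpha}\}\le C(h/u)^\chi.$$
Consequently
$$|\langle\Delta,(1-P)\varphi\rangle|\le Ch^\alpha\sum_a\nu_a\mathbb E_a\min\{2,|\xi_I-\xi_J|/H\}\le CM^{-\chi}h^\alpha.$$
Choose $M$ with $CM^{-\chi}\le c_1M^{\alpha-1}/4$, and then $b_0\le c_1M^{\alpha-1}/4$. For large $n$ we obtain $\|P\Delta\|\ge\langle\Delta,P\varphi\rangle\ge c\,d_{ij}$.

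If instead $H>1/2$, then $d_{ij}$ is bounded below by a positive constant. The function $W_x-W_y$ is $\alpha$-Hölder, so $\|(1-P)\Delta\|^2\le CV\le C\operatorname{res}(z)$ by (11). Thus $\|P\Delta\|\ge d_{ij}/2$ for small $\kappa$ and large $n$. ∎

### B.5 Generic graphons

The next lemma shows that embeddings of Assouad type are dense. The use of the local lemma to construct such embeddings is due to Naor and Neiman [19].

**Lemma B.6.** *Let $\alpha\in(0,1]$ and let $\ell>3/\alpha$ be an integer. The maps $F$ satisfying $|F(x)-F(y)|\ge c|x-y|^\alpha$ for some $c>0$ are dense in $C^\alpha([0,1];\mathbb R^\ell)$.*

*Proof.* For $\alpha=1$, this is Whitney's theorem that $C^1$ embeddings of an interval in $\mathbb R^\ell$ are dense when $\ell\ge3$.

Let $\alpha<1$, and fix $F$ and $b>0$. Let $1/\lambda\ge2$ be an integer to be chosen, and put $h_j=\lambda^j$. For $j\ge1$, let $\phi_j$ be piecewise linear on the grid of mesh $h_j$, with grid values in the ball of radius $bh_j^\alpha$. Then
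$$|\phi_j(x)-\phi_j(y)|\le2b\min\big(h_j^\alpha,\,h_j^{\alpha-1}|x-y|\big).$$
So $\sum_j\phi_j$ and all its partial sums have Hölder norm at most $C_\alpha b$.

Put $F_j=F+\sum_{i\le j}\phi_i$. There is a constant $C_*$, independent of $\lambda$ and of the grid values, with the following property. If $x',y'$ are the nearest points to $x,y$ on the grid of mesh $h_{j+1}$, then
$$\big|\big(F_\infty(x)-F_\infty(y)\big)-\big(F_j(x')-F_j(y')\big)\big|\le C_*h_{j+1}^\alpha.\tag{12}$$

Given $F_{j-1}$, draw the grid values of $\phi_j$ independently and uniformly from the ball. Consider pairs $x',y'$ on the grid of mesh $h_{j+1}$ with $2h_j\le|x'-y'|\le4h_{j-1}$. Call such a pair bad if
$$|F_j(x')-F_j(y')|\le2C_*h_{j+1}^\alpha.$$
One random value has weight at least $1/2$ at $x'$ and weight zero at $y'$. So a pair is bad with probability at most $(4C_*\lambda^\alpha/b)^\ell$.

Each such event involves at most four random values, and each value enters at most $C\lambda^{-3}$ events. Since $\alpha\ell>3$, the local lemma applies for a small $\lambda$ independent of $j$. We may thus choose $\phi_1,\phi_2,\dots$ successively so that no pair is bad.

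For $x\ne y$, take $j\ge1$ with $3h_j\le|x-y|<3h_{j-1}$. By (12),
$$|F_\infty(x)-F_\infty(y)|\ge C_*h_{j+1}^\alpha\ge C_*(\lambda^2/3)^\alpha|x-y|^\alpha.$$
Since $b$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 3.7.* Fix $\ell>3/\alpha$. Let $D=W\mathbf 1$ be the degree function, and put
$$\Phi_W(x)=\Big(\int W(x,w)D(w)^m\,dw\Big)_{m=1}^{\ell}.$$
Let $\mathcal G$ consist of those $W\in\mathcal H^\alpha$ for which some $c>0$ satisfies
$$|\Phi_W(x)-\Phi_W(y)|\ge c|x-y|^\alpha\qquad\text{for all }x,y.\tag{13}$$
The map $W\mapsto\Phi_W$ is continuous in the $C^\alpha$ norms, so $\mathcal G$ is open.

Let $W\in\mathcal G$. Then Proposition 3.6(a) applies with $\Pi$ the projection onto the span of $D,\dots,D^\ell$. Moreover, $D$ and hence $\Phi_W$ are measurable, up to null sets, for every equitable $\sigma$-algebra. As $\Phi_W$ is continuous and injective, it generates the Borel sets. So $W$ is rigid.

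To prove density, we may start from a graphon with values in $(0,1)$ and nonconstant degree. Choose three disjoint closed intervals on each of which $D$ is nonconstant, and let $U$ be one of them. The functions $1,D,\dots,D^\ell$ are linearly independent on $U$. There are therefore smooth functions $\psi_1,\dots,\psi_\ell$ supported in $U$ with
$$\int\psi_jD^m=\mathbf 1_{\{j=m\}}\qquad(0\le m\le\ell).$$

By Lemma B.6, there is an arbitrarily small $\phi=(\phi_1,\dots,\phi_\ell)$ such that $\Phi_W+\phi$ satisfies a bound of the form (13). Subtracting constants, we may assume $\int\phi_j=0$. Add to $W$ the kernel
$$\sum_{j=1}^\ell\big(\phi_j(x)\psi_j(y)+\psi_j(x)\phi_j(y)\big).$$
This leaves $D$ unchanged. Outside $U$, it changes $\Phi_W$ into $\Phi_W+\phi$. So (13) now holds for pairs outside $U$, and this property is open.

Repeat with the other two intervals, using perturbations small enough to preserve the earlier properties. Every pair $x,y$ avoids one of the three intervals, so the resulting graphon lies in $\mathcal G$.

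Finally, let $W\in\mathcal G$. By Theorem 3.3(i), the errors of all $r$-stable partitions tend uniformly to zero in probability. This excludes the first alternative in Theorem 3.5. Substituting $k=\lceil n^{1/(\alpha+1)}\rceil$ and $\eta=r$ in (2) gives both bounds. ∎

### B.6 The algorithm

*Proof of Theorem 3.8.* The loss lies in $[0,1]$, so at most $n^2$ moves are made. There are $O(nk^2)$ split–merge moves and $O(n^2)$ escape moves to examine each time. The output is $(k/n^2)$-stable.

At the output, let $R=E-PEP$. Let $u$ be the unit eigenvector used by the escape move, and put $m=\|R\|_{\rm op}$. Suppose $m>0$. Since $|R_{ij}|\le1$, we have $\|u\|_\infty\le1/m$, and
$$u=\int_0^{1/m}\big(\mathbf 1_{\{u>t\}}-\mathbf 1_{\{u<-t\}}\big)\,dt.$$
Inserting this in $|\langle u,Ru\rangle|=m$ gives threshold sets $S,S'$ with $|\langle\mathbf 1_S,R\mathbf 1_{S'}\rangle|\ge m^3/4$.

Refining by these two sets gives at most $3k$ blocks, with projection $P'$. It lowers the loss by $\|P'RP'\|^2\ge m^6/16$. By Lemma B.3, merging back to $k$ blocks costs at most $2\mu_n$. Since the algorithm has stopped,
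$$m^6/16\le2\mu_n+n^{-2}.$$

Now $(1-P)\Theta=(1-P)(R-N)$. With $\varepsilon,\Pi,\ell$ as in (5),
$$\|(1-P)\Theta\|^2\le\ell\,(m+\|N\|_{\rm op})^2+4\varepsilon^2.$$
As $\varepsilon$ is arbitrary, (4) proves (i). For rigid $W$, the same conclusion follows from Theorem 3.3(i) without escape moves.

In both cases the first alternative of Theorem 3.5 is excluded with high probability. The tolerance $k/n^2$ is absorbed by the term $k^2/n^2$, which proves (ii). ∎
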